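\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[allcolors=blue,colorlinks=true]{hyperref}

\newcommand{\code}[1]{\text{\upshape\ttfamily #1}}
\newcommand{\pre}[2]{\mathit{wp}(#1 \mid #2)}
\newcommand{\vx}{\overline{x}}
\newcommand{\vy}{\overline{y}}
\newcommand{\cons}{\mathbin{::}}
\newcommand{\nxt}{{\circ}\,}
\newcommand{\always}{\Box\,}
\newcommand{\eventually}{\lozenge\,}
\newcommand{\until}{\mathrel{\mathcal{U}}}
\newcommand{\release}{\mathrel{\mathcal{R}}}
\newcommand{\unfold}{\mathit{unfold}}
\newcommand{\step}{\mathit{step}}
\newcommand{\valid}{\mathit{valid}}
\newcommand{\all}{\mathit{all}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\ITER}[1]{\code{iter}(#1)}
\newcommand{\SKIP}{\code{skip}}
\newcommand{\hyp}{\mathcal{H}}
\newcommand{\eoe}{\hfill$\blacksquare$}
\renewcommand{\phi}{\varphi}

\spnewtheorem{algorithm}{Algorithm}{\bfseries}{\rmfamily}

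\begin{document}

\title{A Short Correctness Proof for Weakest Precondition Rules
       with Linear Temporal Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ernst's calculus generates verification conditions for structured programs
with linear temporal contracts. Its main theorem says that the condition for a
program~$\kappa$ and a contract~$\psi$ is equivalent to $\kappa\Rightarrow\psi$.
We give a short, self-contained proof. Temporal unfolding is a substitution,
a loop is described by one Boolean marker, and an explicit hypothesis turns the
step condition of every loop into a propositional tautology.
As in the original argument, iteration is a greatest fixpoint, annotations may
mention transition relations, the side conditions of loops are universally
closed, and primed variables denote the trace shifted by one step.
Without the last convention the equivalence fails, but the same induction still
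yields soundness and relative completeness.
\end{abstract}

\section{Introduction}

Deductive verifiers reduce the correctness of an annotated program to the
validity of a formula. For programs that run forever, the requirements are
naturally temporal, and the reduction has to deal with infinite traces and with
nested inductive and coinductive arguments.

Ernst~\cite{ernst} achieves this with five weakest precondition rules.
His main result~\cite[Theorem~1]{ernst} is that the rules lose no information:
\[
  \pre{\kappa}{\psi} ~\equiv~ (\kappa\Rightarrow\psi).
\]
Two parts of the proof need machinery. Atomic actions are handled by an axiom
that quantifies over all trace properties. Completeness for loops calls for an
encoding of the loop, for instance by a transition relation, and for a
coinduction principle that fits the encoding. The text indicates where these
can be found but does not construct them.

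The \textbf{contribution} of this paper is a proof that needs neither the axiom
nor a translation of programs into transition systems. It rests on three
observations. Unfolding a contract substitutes one stream for another.
A trace executes a loop if one can mark the positions at which control is at the
loop head. Finally, for a loop with body~$c$, the map
$\tau\mapsto\lnot(c;\tau)$ is a legal hypothesis, and with it the step condition
holds by propositional logic alone. The proof consists of two short lemmas and
one induction, and uses no external result.

The \textbf{scope} is that of the original theorem: all programs, including
nested loops, all contracts, and arbitrary hypotheses. We make explicit four
conventions on which the original argument relies.
Iteration is a greatest fixpoint.
Annotations may mention the transition relations of actions.
The side conditions of a loop are closed over all variables.
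Primed variables are linked to the next step of the trace.
The printed rule for actions does not show this link, and without it the
equivalence is false. We therefore also prove that the unlinked rules are sound
and relatively complete. We do not claim that plain LTL annotations, or the
particular hypotheses listed in~\cite{ernst}, suffice for completeness.

\section{Preliminaries and Motivation}
\label{sec:preliminaries}

A \emph{trace} assigns an infinite stream of values to each variable, and
quantifiers range over streams. A \emph{trace property}~$\tau$ is a set of
traces that depends on finitely many variables, its free variables. If these are
among~$\vx$, we write $\tau(\vx)$ and treat~$\tau$ as a predicate on streams.
Entailment~$\models$ and equivalence~$\equiv$ refer to all traces.

We write $\vx^+$ for the tails of the streams~$\vx$, and $\vx\cons\vy$ for the
streams that start with the first values of~$\vx$ and continue with the whole
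of~$\vy$. Thus
\[
  \vx\cons\vx^+=\vx, \qquad
  (\vx\cons\vy)^+=\vy, \qquad
  (\nxt\tau)(\vx)\equiv\tau(\vx^+).
\]
For fresh copies~$\vx'$ of~$\vx$, the renaming $\tau(\vx')$ is abbreviated
to~$\tau'$.

\emph{Formulas} $\phi,\psi,\iota$ are built from atoms by Boolean connectives,
quantifiers, and the LTL operators
$\circ,\Box,\lozenge,\mathcal U,\mathcal W,\mathcal R$.
The basic atoms are \emph{state formulas}~$P$, which read only first values.
As in a shallow embedding, any other trace property may be an atom too.
A \emph{placeholder} $\omega(\vx)$ applies a predicate symbol to streams.
All statements below hold for every interpretation of the free placeholders.
The programming language is
\begin{align*}
  \textbf{commands}\quad c &\Coloneqq
      A \mid c_1;c_2 \mid c_1\sqcup c_2 \mid \ITER{c} \\
  \textbf{programs}\quad \kappa &\Coloneqq
      \phi \mid \omega(\vx) \mid c;\kappa
\end{align*}
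Each action~$A$ takes one step, described by a state formula
$\step(A,\vx,\vx')$. This formula includes the frame conditions for program
variables, does not constrain auxiliary variables, and is renamed along
with~$A$.

\begin{definition}[Meaning of Programs]
\label{def:semantics}
For a command~$c$ and a trace property~$\tau$, define $c;\tau$ by recursion
on~$c$, where $p$ is a fresh Boolean variable:
\begin{align*}
  A;\tau              &~\equiv~ \step(A,\vx,\vx^+)\land\nxt\tau \\
  (c_1;c_2);\tau      &~\equiv~ c_1;(c_2;\tau) \\
  (c_1\sqcup c_2);\tau&~\equiv~ (c_1;\tau)\lor(c_2;\tau) \\
  \ITER{c};\tau       &~\equiv~ \exists\,p.\ p\land
                        \always\big(p\Rightarrow\tau\lor(c;p)\big)
\end{align*}
A program~$\kappa$ is \emph{correct} for a formula~$\psi$, its contract,
if $\kappa\models\psi$.
\end{definition}

We call a position \emph{marked} if $p$ holds there. The last clause says that
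the first position is marked, and that at every mark either the continuation
starts, or the body runs and reaches a mark if it terminates. When the body
always takes at least one step, following the marks gives the usual finite or
infinite sequence of iterations. In general the clause defines the greatest
fixpoint of loop unfolding, and no other semantics satisfies the main theorem
(Remark~\ref{rem:semantics}).

By Definition~\ref{def:semantics}, every program is a formula. The translation
commutes with renaming and adds no free variables. The only atoms it introduces
are markers and the \emph{transition atoms} $\step(A,\vx,\vx^+)$.

\begin{example}[A Loop as a Formula]
The program $\ITER{x\coloneqq x+1;\,x\coloneqq 2x};\false$ is
\[
  \exists\,p.\ p\land\always\Big(p\Rightarrow
      x^+=x+1\land\nxt\big(x^+=2x\land\nxt p\big)\Big).
\]
Its executions are witnessed by marking the even positions. The control point
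inside the body needs no representation. \eoe
\end{example}

\section{Weakest Precondition Calculus}
\label{sec:wp}

This section recalls the calculus of~\cite{ernst} and fixes how its quantifiers
are read.

\begin{definition}[Hypothesis]
\label{def:hypothesis}
A map~$\hyp$ on trace properties is a \emph{hypothesis} for a formula~$\iota$
if every~$\tau$ with $\tau\models\hyp(\tau)\Rightarrow\iota$ satisfies
$\tau\models\iota$.
\end{definition}

\begin{algorithm}[Temporal Unfolding]
\label{alg:unfold}
Let $\vx$ contain the free variables of~$\psi$ and let $\vx'$ be fresh.
The function $\unfold(\psi,\vx,\vx')$ commutes with the Boolean connectives and
obeys the following clauses, where unchanged variable lists are omitted.
\begin{align*}
  \unfold(P) &= P \\
  \unfold(\nxt\phi) &= \phi' \\
  \unfold(\always\phi) &= \unfold(\phi)\land\always\phi' \\
  \unfold(\eventually\phi) &= \unfold(\phi)\lor\eventually\phi' \\
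  \unfold(\phi\until\psi) &=
      \unfold(\psi)\lor\big(\unfold(\phi)\land(\phi'\until\psi')\big)
      \quad\text{(likewise $\mathcal W$)} \\
  \unfold(\phi\release\psi) &=
      \unfold(\psi)\land\big(\unfold(\phi)\lor(\phi'\release\psi')\big) \\
  \unfold(\mathcal Q\,\vy.\ \phi) &=
      \mathcal Q\,\vy\,\vy'.\ \unfold(\phi,\vx\,\vy,\vx'\vy')
      \quad\text{for }\mathcal Q\in\{\exists,\forall\} \\
  \unfold(\tau(\vx)) &= \tau(\vx\cons\vx')
      \quad\text{for any other atom}
\end{align*}
\end{algorithm}

The list in~\cite{ernst} is open-ended. We have added the standard clauses for
the binary operators, and the last clause. It sends a transition atom to the
state formula $\step(A,\vx,\vx')$. When $\vx'=\vx^+$ it leaves a placeholder
unchanged, as in the examples of~\cite{ernst}.

\begin{algorithm}[Verification Conditions]
\label{alg:wp}
Let $\valid(\tau)$ be the universal closure of~$\tau$, which is true if~$\tau$
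holds on all traces and false otherwise.
\begin{align}
  \pre{\phi}{\psi} &= (\phi\Rightarrow\psi)
      \label{wp:stop} \\
  \pre{(c_1\sqcup c_2);\kappa}{\psi} &=
      \pre{c_1;\kappa}{\psi}\land\pre{c_2;\kappa}{\psi}
      \label{wp:choice} \\
  \pre{(c_1;c_2);\kappa}{\psi} &= \pre{c_1;(c_2;\kappa)}{\psi}
      \label{wp:seq} \\
  \pre{A;\kappa}{\psi} &= \forall\,\vx'.\ \step(A,\vx,\vx')\Rightarrow
      \pre{\kappa'}{\unfold(\psi,\vx,\vx')}
      \label{wp:atom} \\
  \pre{\ITER{c};\kappa}{\psi} &= \exists\,\iota,\hyp.\
      (\iota\Rightarrow\psi)\land\valid\big(\pre{\kappa}{\iota}\big)
      \label{wp:iter} \\
  &\qquad{}\land\forall\,\omega.\ \valid\big(
      \pre{c;\omega(\vx)}{\hyp(\omega(\vx))\Rightarrow\iota}\big) \nonumber
\end{align}
Here $\vx$ lists the free variables of the program and the contract, and
$\vx'$ and~$\omega$ are fresh. Rule~\eqref{wp:stop} also covers placeholders.
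In rule~\eqref{wp:iter}, the \emph{annotation} consists of a formula~$\iota$ and
a hypothesis~$\hyp$ for it.
\end{algorithm}

Rule~\eqref{wp:atom} has two readings. In the \emph{linked} reading, $\vx'$ is
restricted to be~$\vx^+$. This is the role given to~$\vx'$ by the axiom for
atomic commands in~\cite{ernst}. In the \emph{unlinked} reading, $\vx'$ ranges
over all streams.

In rule~\eqref{wp:iter} we follow the proof in~\cite{ernst}, which uses the side
conditions as entailments for arbitrary~$\omega$. The description of the rule
there quantifies only over the variables modified by~$c$, which is not enough.

\begin{example}[Side Conditions Must Be Closed]
Consider $\ITER{\SKIP};\nxt(y=1)$, whose body modifies nothing.
Take $\psi=\iota=\always(y=0)$ and the coinduction hypothesis
$\hyp(\tau)=\lnot(y=0\land\nxt\tau)$. The trace $y=0,0,1,1,\dots$ executes the
program and violates~$\psi$. Yet both side conditions hold on this trace.
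The exit condition holds because $\nxt(y=1)$ is false. The step condition holds
because its premises $\omega'$ and $\lnot(y=0\land\omega')$ contradict $y=0$.
\eoe
\end{example}

\section{Soundness and Completeness}
\label{sec:theory}

We need one lemma for actions and one for loops.

\begin{lemma}[Unfolding Is Substitution]
\label{lem:unfold}
$\unfold(\psi,\vx,\vx')\equiv\psi(\vx\cons\vx')$.
\end{lemma}
\begin{proof}
By induction on~$\psi$. The streams $\vx\cons\vx'$ have the first values
of~$\vx$ and the tails~$\vx'$, which gives the cases $P$ and $\nxt\phi$.
Each remaining temporal clause is the expansion law of its operator, evaluated
at $\vx\cons\vx'$. For instance,
$(\always\phi)(\vx\cons\vx')\equiv\phi(\vx\cons\vx')\land(\always\phi)(\vx')$.
The quantifier case holds because every stream has the form $y\cons y'$.
Connectives and other atoms are immediate. \qed
\end{proof}

\begin{lemma}[Marking]
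\label{lem:marking}
Let $L=\ITER{c};\kappa$ for a trace property~$\kappa$. Then
\begin{enumerate}
\item[(a)] $\kappa\models L$,
\item[(b)] $L\models\kappa\lor(c;L)$,
\item[(c)] every~$\tau$ with $\tau\models L\lor(c;\tau)$ satisfies
           $\tau\models L$.
\end{enumerate}
\end{lemma}
\begin{proof}
First, commands are monotone in their continuation:
\begin{equation}
  \always(\tau_1\Rightarrow\tau_2) ~\models~
  \always\big((c;\tau_1)\Rightarrow(c;\tau_2)\big).
  \label{eq:mono}
\end{equation}
This is an induction on~$c$. An action uses the premise one step later, sequence
and choice use the induction hypothesis twice, and an iteration keeps its marks.

(a) Mark only the first position.

(b) Take marks~$p$ that witness~$L$. They also witness~$L$ at every marked
position, so $\always(p\Rightarrow L)$ holds. The first position satisfies
$\kappa\lor(c;p)$, hence $\kappa\lor(c;L)$ by~\eqref{eq:mono}.

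(c) On a trace satisfying~$\tau$, use a fresh~$p$ to mark the positions where
$\tau\lor L$ holds. The first position is marked. By the assumption and~(b),
every marked position satisfies $\kappa\lor(c;L)\lor(c;\tau)$, hence
$\kappa\lor(c;p)$ by~\eqref{eq:mono}. \qed
\end{proof}

\begin{theorem}[Correctness of Algorithm~\ref{alg:wp}]
\label{thm:wp}
With the semantics of Definition~\ref{def:semantics} and the linked reading,
all programs~$\kappa$ and formulas~$\psi$ satisfy
\[
  \pre{\kappa}{\psi}~\equiv~(\kappa\Rightarrow\psi).
\]
\end{theorem}
\begin{proof}
We use induction on the number of command constructors in the program, for all
contracts and all interpretations of placeholders. Semicolons that attach a
continuation are not counted, so every recursive call decreases this number.
Case~\eqref{wp:stop} is trivial. Cases~\eqref{wp:choice} and~\eqref{wp:seq}
follow from the induction hypothesis and Definition~\ref{def:semantics}.

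\smallskip\noindent\emph{Actions.}
Put $\chi=\big((A;\kappa)\Rightarrow\psi\big)$.
Lemma~\ref{lem:unfold} and Definition~\ref{def:semantics} give
\begin{equation}
  \Big(\step(A,\vx,\vx')\Rightarrow
      \big(\kappa'\Rightarrow\unfold(\psi,\vx,\vx')\big)\Big)
  ~\equiv~ \chi(\vx\cons\vx').
  \label{eq:action}
\end{equation}
By the induction hypothesis, the left side is equivalent to the body of the
quantifier in~\eqref{wp:atom}. For $\vx'=\vx^+$, the right side is~$\chi$.

\smallskip\noindent\emph{Iterations.}
Put $L=\ITER{c};\kappa$. By the induction hypothesis, the side conditions
of~\eqref{wp:iter} say that
\begin{equation}
  \kappa\models\iota
  \qquad\text{and}\qquad
  c;\tau\models\hyp(\tau)\Rightarrow\iota
  \quad\text{for all }\tau(\vx).
  \label{eq:side}
\end{equation}
So the rule asserts $\iota\Rightarrow\psi$ for some formula~$\iota$ that has a
hypothesis satisfying~\eqref{eq:side}. It suffices to show that $L$ is the
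strongest such formula.

To see that $L$ is one of them, take
\begin{equation}
  \iota=L, \qquad \hyp(\tau)=\lnot(c;\tau).
  \label{eq:canonical}
\end{equation}
Lemma~\ref{lem:marking}(c) says exactly that $\hyp$ is a hypothesis for~$L$.
The first half of~\eqref{eq:side} is Lemma~\ref{lem:marking}(a). The second half
is the tautology $c;\tau\models\lnot(c;\tau)\Rightarrow L$.

Now let $\iota,\hyp$ be any annotation satisfying~\eqref{eq:side}.
Taking $\tau=L$ and using Lemma~\ref{lem:marking}(b), we get
$L\models\hyp(L)\Rightarrow\iota$. Hence $L\models\iota$ by
Definition~\ref{def:hypothesis}. \qed
\end{proof}

This completes the proof of the main theorem. In the unlinked reading, the
equivalence cannot hold trace by trace.

\begin{example}[The Link Is Needed]
With one integer program variable~$x$, the unlinked rules give
$\pre{\SKIP;\true}{\false}\equiv(\forall x'.\ x'=x\Rightarrow\false)\equiv\false$.
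But $(\SKIP;\true)\Rightarrow\false$ holds on every trace whose first step
changes~$x$. \eoe
\end{example}

The unlinked rules remain exact once we consider all traces from an initial
state together. Let $\all(\tau)$ hold on a trace if $\tau$ holds on every trace
with the same first state.

\begin{theorem}[Unlinked Reading]
\label{thm:unlinked}
With the semantics of Definition~\ref{def:semantics} and the unlinked reading,
all programs~$\kappa$ and formulas~$\psi$ satisfy
\[
  \all(\kappa\Rightarrow\psi) ~\models~ \pre{\kappa}{\psi}
  ~\models~ (\kappa\Rightarrow\psi).
\]
\end{theorem}
\begin{proof}
We use the same induction. Cases~\eqref{wp:stop}--\eqref{wp:seq} hold because
$\all(\tau)\models\tau$ and $\all$ distributes over conjunction.
For iterations, note that $\all(\tau)$ is valid if and only if $\tau$ is valid.
The induction hypothesis therefore again turns the side conditions
into~\eqref{eq:side}, and the rest of that case is unchanged.

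For actions, $\step(A,\vx,\vx')$ is a state formula, so as a premise it can be
moved inside~$\all$. The induction hypothesis and~\eqref{eq:action} give
\[
  \forall\,\vx'.\ \all\big(\chi(\vx\cons\vx')\big)
  ~\models~ \pre{A;\kappa}{\psi}
  ~\models~ \forall\,\vx'.\ \chi(\vx\cons\vx').
\]
The left formula follows from $\all(\chi)$, since $\vx\cons\vx'$ always has the
first values of~$\vx$. The right formula entails~$\chi$ by taking $\vx'=\vx^+$.
\qed
\end{proof}

\begin{corollary}[Soundness and Completeness]
\label{cor:complete}
With the semantics of Definition~\ref{def:semantics} and either reading, if the
verification condition is valid for some choice of annotations, then
$\kappa\models\psi$. Conversely, if $\kappa\models\psi$, then it is valid for
the annotations~\eqref{eq:canonical}.
\end{corollary}
\begin{proof}
Recursive calls occur only positively in the rules, so fixing annotations can
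only strengthen the result. This gives soundness. The two inductions use no
witnesses other than~\eqref{eq:canonical}, so both theorems also hold with these
annotations fixed. This gives completeness. \qed
\end{proof}

The annotations~\eqref{eq:canonical} do not depend on the contract or the trace.
Besides the atoms of the program, they contain only markers, transition atoms,
and placeholders. Completeness is thus relative to an oracle for the validity of
the generated formulas and to the single hypothesis scheme $\lnot(c;\tau)$.

\begin{remark}[The Semantics of Iteration Is Forced]
\label{rem:semantics}
By Lemma~\ref{lem:marking}(a,c), every~$X$ with $X\models\kappa\lor(c;X)$
entails~$L$. By~(b) and~\eqref{eq:mono}, $X=\kappa\lor(c;L)$ is such a property.
Hence $L$ is the greatest solution of $X\equiv\kappa\lor(c;X)$, which is the
unfolding axiom of~\cite{ernst}. If a semantics picks other solutions, then by
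induction on commands its programs entail ours, so soundness carries over.
The equivalence does not carry over unless the meanings of all programs agree
with ours. Indeed, for $\psi=\false$ it says
$\kappa\equiv\lnot\pre{\kappa}{\false}$, and the right side does not depend on
the meaning given to loops.
\end{remark}

\section{Related Work}
\label{sec:related}

The calculus and Theorem~\ref{thm:wp} are due to Ernst~\cite{ernst}, whose proof
is the only earlier one we know. Our comparison is with its text; we have not
examined the accompanying Isabelle/HOL development, and our proof is not
mechanized. Instantiating a hypothesis with the loop itself, as in the last
paragraph of our proof of Theorem~\ref{thm:wp}, is his argument. He also
proposes to take the loop as~$\iota$, and names its greatest fixpoint as one
possible source of a hypothesis. We add the marker formula and the
witness~\eqref{eq:canonical}, which leave no step condition to verify.
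We also replace the higher-order axiom, and the unfolding lemma conditional on
it, by the unconditional identity of Lemma~\ref{lem:unfold}. This identity is
what lets the same argument cover both readings.

The individual techniques are known. Programs are read as temporal formulas by
Barringer, Kuiper, and Pnueli~\cite{bkp} and in RGITL~\cite{rgitl}.
Expressing a fixpoint by quantifying over a proposition is standard; see
Laroussinie and Markey~\cite{qctl} for branching time.
Lemma~\ref{lem:marking}(c) is a form of strong coinduction, for which see
Hur et al.~\cite{paco}. Lemma~\ref{lem:unfold} is the symbolic counterpart of
the defining property of Brzozowski's derivatives~\cite{brzozowski} and of
formula progression~\cite{progression}.

Nakata and Uustalu~\cite{nakata} and Gurov and H\"ahnle~\cite{gurov} prove
completeness of trace logics by expressing the strongest trace property of a
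program, and we follow this pattern. Their assertion languages have sequential
composition together with iteration or fixpoints. Here, continuations and a
quantified marker take over these roles. Beckert and Bruns~\cite{beckert} give a
sound and relatively complete dynamic logic with temporal operators, and
Yang, Yin, and Chen~\cite{yang} develop compositional temporal rules for
interaction trees. These results concern different calculi.

\section{Conclusion}

Under the conventions of its original proof, the correctness of Ernst's calculus
follows from a substitution identity and three facts about marked traces.
Every loop has an explicit annotation that makes the rules exact, and soundness
and relative completeness survive when primed variables are left unlinked.
These annotations restate the program and leave the temporal reasoning to the
oracle. Annotations that make this reasoning easy remain the purpose of the more
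specific hypotheses in~\cite{ernst}.

\begin{thebibliography}{11}

\bibitem{progression}
Bacchus, F., Kabanza, F.:
Using temporal logics to express search control knowledge for planning.
Artificial Intelligence 116, 123--191 (2000)

\bibitem{bkp}
Barringer, H., Kuiper, R., Pnueli, A.:
Now you may compose temporal logic specifications.
In: STOC (1984)

\bibitem{beckert}
Beckert, B., Bruns, D.:
Dynamic Trace Logic: Definition and proofs.
Karlsruhe Reports in Informatics 2012-10 (2012)

\bibitem{brzozowski}
Brzozowski, J.A.:
Derivatives of regular expressions.
Journal of the ACM 11(4), 481--494 (1964)

\bibitem{ernst}
Ernst, G.:
Weakest precondition rules for programs with linear temporal specifications.
arXiv preprint (February 2026)

\bibitem{gurov}
Gurov, D., H\"ahnle, R.:
An expressive trace logic for recursive programs.
arXiv preprint (2024)

\bibitem{paco}
Hur, C.-K., Neis, G., Dreyer, D., Vafeiadis, V.:
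The power of parameterization in coinductive proof.
In: POPL (2013)

\bibitem{qctl}
Laroussinie, F., Markey, N.:
Quantified CTL: Expressiveness and complexity.
Logical Methods in Computer Science 10(4) (2014). arXiv:1411.4332

\bibitem{nakata}
Nakata, K., Uustalu, T.:
A Hoare logic for the coinductive trace-based big-step semantics of While.
Logical Methods in Computer Science 11(1) (2015). arXiv:1412.6579

\bibitem{rgitl}
Schellhorn, G., Tofan, B., Ernst, G., Pf\"ahler, J., Reif, W.:
RGITL: A temporal logic framework for compositional reasoning about interleaved
programs.
Annals of Mathematics and Artificial Intelligence 71, 131--174 (2014)

\bibitem{yang}
Yang, L., Yin, J., Chen, M.:
Compositional temporal specifications for interaction trees.
arXiv:2611.27553 (2026)

\end{thebibliography}

\end{document}
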